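\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Exact Discretization Threshold for the Approximated Maximum Entropy Method with Band-Limited Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a measure on a closed manifold from $k$ band-limited moments observed with noise level $\eta$, by maximum entropy on the mean on $n$ random nodes. The unknown density is continuous, with values strictly inside the range of the prior. As $k$ and $n/k$ tend to infinity, the discretization error decays exponentially in $n/k$ until it vanishes, and we identify the exact exponent by a variational formula. It follows that, when $\eta\to0$ and the operator is known in $L^2$ up to $o(\eta)$, the estimate has a sharp existence threshold at a constant times $k\log\min(k,\eta^{-2})$ nodes. Above the threshold it converges to the true measure at an explicit rate, provided that the prior is bounded or the operator error is $O(\eta\sqrt{k/n})$. For exact trigonometric moments of a positive H\"older density, uniform nodes and arbitrary nonnegative weights, the problem becomes solvable, with probability tending to one, at the very node that closes the last gap longer than the shortest wavelength.
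\end{abstract}

\section{Introduction}

Many instruments report finitely many linear statistics of an unknown positive measure $\mu_X$, that is, a vector
\begin{equation}\label{eq:y}
y=\int_\X\Phi(x)\,d\mu_X(x)\in\R^k,
\end{equation}
up to an error of norm at most $\eta$. In crystallography, spectroscopy, microscopy and geodesy the components of $\Phi$ are typically band-limited. They contain the frequencies below a cutoff $L$, so that $k$ is of order $L^d$ in dimension $d$. To recover $\mu_X$ itself, one must let $L$ grow and $\eta$ decrease.

The method of maximum entropy on the mean (Dacunha-Castelle and Gamboa, 1990; Gamboa and Gassiat, 1997) places weights on $n$ nodes and selects the weights of largest entropy that fit the data. A prior law determines both the entropy and the range of the weights. Loubes and Pelletier (2008) and Loubes and Rochet (2009) considered its approximate version (AMEM), with random nodes and with $\Phi$ replaced by an approximation $\Phi_m$. In the second paper $\Phi_m$ converges only in $L^2$, and the discretization contributes an error of order $n^{-1/2}$. There $k$ and $\eta$ are fixed, and the limit is an entropy minimizer rather than $\mu_X$. The rate $n^{-1/2}$ of King-Roskamp et al (2026) for empirical priors also concerns a fixed dimension, while Borwein and Lewis (1991) let $k$ grow without discretizing. This leaves open how many nodes are needed at a given resolution and noise level. The question is already one of existence, since with too few nodes no admissible weights fit the data.

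The closest results come from numerical integration, where positivity is the only restriction on the weights. On the sphere, of the order of $k\log k$ random nodes carry an exact positive cubature rule, by Mhaskar, Narcowich and Ward (2001) and the covering estimates of Reznikov and Saff (2016); see Ehler, Gr\"af and Oates (2019) for reweighted random points on manifolds. General function spaces were treated by Migliorati and Nobile (2022) and by Hayakawa, Lyons and Oberhauser (2023). Recently Neumayer, Sch\"afer and Ullrich (2026) showed that $O(k\log k)$ suitably drawn nodes suffice for every space of dimension $k$. For approximate matching of a bounded moment vector, Hayakawa (2026) obtains an error that decays like $1/n$. These works give bounds and orders of magnitude.

In this paper we determine the exact asymptotics for band-limited operators, for any range of weights in $\R_+$ and any continuous density with values strictly inside this range. Let $D_n$ be the distance from $y$ to the moments of the admissible discrete measures. We exhibit a constant $J_*$ such that, as $L$ and $n/L^d$ tend to infinity,
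\[
D_n^2=\exp\big(-(J_*+o_P(1))\,n/L^d\big)
\]
as long as $n$ stays below $L^d\log k/J_*$ by a fixed factor, whereas $D_n=0$ with high probability once $n$ exceeds this value by a fixed factor. If $\eta\to0$ and the $L^2$ error on the operator is $o(\eta)$, the AMEM estimate therefore has the sharp existence threshold
\[
n_*=\frac{L^d}{J_*}\,\log\min(k,\eta^{-2}).
\]
By comparison, the Monte Carlo error on $k$ orthonormal moments reaches the noise level only at $n\asymp k/\eta^2$. Above $n_*$ the estimate converges to $\mu_X$ and we give rates, under a slightly stronger condition on $\Phi_m$ if the prior is unbounded. The constant $J_*$ is given by an extremal problem for band-limited functions on $\R^d$. We evaluate it only in dimension one, for weights ranging over $\R_+$. In that case, with exact data, uniform nodes and a H\"older density, we also prove a hitting time theorem and a Gumbel law.

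The proofs show that the obstructions to solvability are rare local defects of the sample, of the size of one wavelength. The balance between the probability of a defect and the number of places where it may occur is that of the law of Erd\H{o}s and R\'enyi (1970). The use of Euclidean limits of band-limited functions goes back to Beurling in sampling theory; see Ortega-Cerd\`a and Pridhnani (2012) for sampling on manifolds. The main work is to show that global obstructions occur no earlier than local ones.

Section~\ref{sec:def} sets up the problem and defines $J_*$. Section~\ref{sec:main} contains the main results (Theorems~\ref{th:rate} and~\ref{th:main}) and their applications. The lemmas on which they rest are proved in Section~\ref{sec:lemmas}.

\section{Notation and definitions}\label{sec:def}

\subsection{Problem position}

Let $\X$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d$ and volume element $dx$. We consider two kinds of spaces $V_L$ of real functions.
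\begin{itemize}
\item[(M)] $V_L$ is spanned by the eigenfunctions of $-\Delta$ with eigenvalue at most $(2\pi L)^2$. We then let $B$ be the closed unit ball of $\R^d$.
\item[(T)] $\X=\R^d/\Z^d$, $B$ is any symmetric convex body, and $V_L$ consists of the trigonometric polynomials with frequencies in $LB\cap\Z^d$.
\end{itemize}
In both cases $k=\dim V_L\sim\mathrm{vol}(\X)|B|L^d$, where $|\cdot|$ is Lebesgue measure. The operator $\Phi:\X\to\R^k$ has its components in $V_L$. We are given a deterministic approximation $\Phi_m$ of $\Phi$, and a vector $y^{obs}$ with $\|y^{obs}-y\|\le\eta$, where $y$ is defined by \eqref{eq:y}.

The nodes $X_1,X_2,\dots$ are i.i.d.\ with law $P_X=p\,dx$, and $\mu_X=gP_X$. The prior $\nu_Z$ is a probability measure on $\R_+$. Its support has infimum $a$ and supremum $b$, with $0\le a<b\le\infty$; when $b=\infty$, $[a,b]$ means $[a,\infty)$. Its log-Laplace and Cram\'er transforms are
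\[
\Lambda(s)=\log\int e^{sz}d\nu_Z(z),\qquad \Lambda^*(z)=\sup_s\{sz-\Lambda(s)\}.
\]
The objects $\X,B,p,g,\nu_Z$ are fixed. The quantities $\Phi,\Phi_m,\eta,n$ depend on $L$, and limits are taken as $L\to\infty$. ``With high probability'' means with probability tending to one. We put
\[
\lambda=n/L^d,\qquad \delta_m=\|\Phi_m-\Phi\|_{L^2(P_X)}.
\]

\subsection{The AMEM estimate}

For $z\in\R^n$ let
\[
Az=\frac1n\sum_{i=1}^nz_i\Phi(X_i),\qquad A_mz=\frac1n\sum_{i=1}^nz_i\Phi_m(X_i).
\]
Let $K_Y$ be the closed ball with center $y^{obs}$ and radius $2\eta$. As usual with the discrepancy principle, the radius exceeds the noise level by a fixed factor. We call $z$ \emph{admissible} if $z\in[a,b]^n$ and $A_mz\in K_Y$, and we let $\Omega_{m,n}$ be the event that an admissible $z$ exists. The AMEM estimate is
\[
\hat\mu_{m,n}=\frac1n\sum_{i=1}^n\hat z_i\delta_{X_i},\qquad\text{where $\hat z$ minimizes }\frac1n\sum_{i=1}^n\Lambda^*(z_i)\text{ over admissible }z.
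\]
This is the usual finite-dimensional form of the definition by $I$-projection of $\nu_Z^{\otimes n}$. The \emph{discretization error} is
\[
D_n=\min_{z\in[a,b]^n}\|y-Az\|.
\]

\subsection{The exponent}

The spectrum of a function on $\R^d$ is the support of its Fourier transform, taken with the kernel $e^{-2\pi i\langle u,\xi\rangle}$. Let $\mathcal B$ be the space of real integrable functions with spectrum in $B$. Its elements are analytic and satisfy $\|F\|_\infty\le|B|\,\|F\|_1$. Let
\[
\psi(s)=\sup_{z\in[a,b]}zs,
\]
which equals $as$ for $s\le0$ and $bs$ for $s>0$. For $a<c<b$, and with $e^{-\infty}=0$, define
\begin{equation}\label{eq:J}
J(c)=\inf_{F\in\mathcal B\setminus\{0\}}\ \sup_{t>0}\int_{\R^d}\big(1-e^{-t\psi(F)}-tcF\big)\,du,
\qquad J_*=\inf_{x\in\X}p(x)J(g(x)).
\end{equation}
When $[a,b]=\R_+$, as for the Poisson and exponential priors, $J(c)$ does not depend on $c$ and equals
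\[
J_+=\inf\Big\{|\{F>0\}|:\ F\in\mathcal B\setminus\{0\},\ \int F\ge0\Big\}.
\]
This is the Euclidean form of a problem of Taikov, solved on the circle by Babenko (1984); see Ismailov (2023) for several variables. Lemma~\ref{lem:J} shows that $0<J_*<\infty$ under Assumption~\ref{as:1} below, and that $J_+=1$ for $B=[-1,1]$.

\section{Existence and convergence of the AMEM estimate}\label{sec:main}

\subsection{Main results}

\begin{assumption}\label{as:1}
The functions $p$ and $g$ are continuous, $p>0$, and $a<g<b$.
\end{assumption}

\begin{assumption}\label{as:2}
We have $\|\langle v,\Phi\rangle\|_{L^2(dx)}\le C\|v\|$ for all $v$. For each $\alpha<1$, every $f\in V_{\alpha L}$ can be written $\langle v,\Phi\rangle$ with $\|v\|\le C_\alpha\|f\|_{L^2(dx)}$. The constants do not depend on $L$.
\end{assumption}

\begin{assumption}\label{as:3}
The set $\{\Lambda<\infty\}$ is open.
\end{assumption}

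\begin{assumption}\label{as:4}
We have $\eta\to0$ and $\delta_m=o(\eta)$. The case $\eta=0$, $\Phi_m=\Phi$ is allowed.
\end{assumption}

Assumption~\ref{as:2} holds when $\Phi$ lists an orthonormal basis of $V_L$, and it lets the operator degenerate at the edge of the band.

\begin{theorem}[Exact rate of the discretization error]\label{th:rate}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\lambda\to\infty$.
\begin{itemize}
\item If $\limsup J_*\lambda/\log k<1$, then $\lambda^{-1}\log D_n\to-J_*/2$ in probability.
\item If $\liminf J_*\lambda/\log k>1$, then $\PP(D_n=0)\to1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Threshold and convergence of the AMEM estimate]\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:4} hold. Put $n_*=J_*^{-1}L^d\log\min(k,\eta^{-2})$ and suppose that $n/n_*\to\theta\in(0,\infty]$.
\begin{itemize}
\item If $\theta<1$, then $\PP(\Omega_{m,n})\to0$.
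\item If $\theta>1$, then with high probability the AMEM estimate exists, is unique, and has weights $\hat z_i=\Lambda'(\langle\hat v,\Phi_m(X_i)\rangle)$ for some $\hat v\in\R^k$.
\item If $\theta>1$, and either $b<\infty$ or $\delta_m=O(\eta\sqrt{k/n})$, then
\begin{align}
\sup_f\Big|\int f\,d\hat\mu_{m,n}-\int f\,d\mu_X\Big|&=O_P\big(L^{-1}+\eta\big),\label{eq:weak}\\
\Big\|\hat\mu_{m,n}-\frac1n\sum_{i=1}^ng(X_i)\delta_{X_i}\Big\|_{TV}&=O_P\Big(\sqrt{k/n}+\omega_g(1/L)+\sqrt\eta\Big).\label{eq:strong}
\end{align}
Here the supremum is over $1$-Lipschitz functions bounded by $1$, and $\omega_g$ is the modulus of continuity of $g$.
\end{itemize}
\end{theorem}

\begin{remark}
Loubes and Rochet (2009) state their rate in total variation between $\hat\mu_{m,n}$ and an absolutely continuous limit. When $P_X$ has no atoms these two measures are mutually singular, so that statement has to be read on test functions. For this reason \eqref{eq:strong} compares two measures carried by the same nodes.
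\end{remark}

\begin{remark}
The threshold depends on the prior only through $[a,b]$, and in case (M) the function $J$ is the same for all manifolds of a given dimension. If $[a,b]=\R_+$, then $J_*=J_+\min p$. Uniform nodes then minimize $n_*$, whatever the measure $\mu_X$ allowed by Assumption~\ref{as:1}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
For every $J'<J_*$, Lemma~\ref{lem:weights} gives $\E D_n^2\le Ce^{-\lambda J'}$ and $\PP(D_n>0)\le Cke^{-\lambda J'}$. This proves the second assertion and, by Markov's inequality, the upper bound in the first. The lower bound is Lemma~\ref{lem:lower}, applied with $J''$ close to $J_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\ell=\log\min(k,\eta^{-2})$. Then $\ell\to\infty$, $\eta\le e^{-\ell/2}$ and $J_*\lambda/\ell\to\theta$. Write $P_n$ for the average over the nodes, and let $\hat\delta^2=P_n\|\Phi_m-\Phi\|^2$, so that $\E\hat\delta^2=\delta_m^2$. By the Cauchy--Schwarz inequality, every admissible $z$ satisfies
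\begin{equation}\label{eq:res1}
\|Az-y\|\le3\eta+\hat\delta\,(P_nz^2)^{1/2}.
\end{equation}
Lemma~\ref{lem:smooth} gives $(P_nz^2)^{1/2}\le C\sqrt\lambda\,\|Az\|$, and $\|y\|\le C$ by Assumption~\ref{as:2}. Hence, as soon as $\sqrt\lambda\,\hat\delta$ is small enough, every admissible $z$ satisfies
\begin{equation}\label{eq:res2}
\|Az-y\|\le C\big(\eta+\sqrt\lambda\,\hat\delta\big).
\end{equation}

First let $\theta<1$. Then $\lambda=O(\ell)$ and $\sqrt\lambda\,\hat\delta\to0$ in probability. By \eqref{eq:res2}, outside an event of vanishing probability, $\Omega_{m,n}$ implies $D_n\le C\sqrt\ell\,e^{-\ell/2}$. But Theorem~\ref{th:rate} gives $D_n=e^{-(\theta+o_P(1))\ell/2}$. So $\PP(\Omega_{m,n})\to0$.

Now let $\theta>1$. Choose $J'<J_*$ with $\liminf J'\lambda/\ell>1$, and take $z^\circ\in[a',b']^n$, $\widetilde D$ and $W$ from Lemma~\ref{lem:weights}. Then
\[
\PP(\widetilde D>\eta/2)\le C\min(k,\eta^{-2})\,e^{-\lambda J'}\to0,
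\]
and $\|(A_m-A)z^\circ\|\le b'\hat\delta\le\eta/4$ with high probability. Thus, with high probability, $z^\circ\in(a,b)^n$ and $A_mz^\circ$ lies in the relative interior of $K_Y$.

By Assumption~\ref{as:3}, $\Lambda'$ is a diffeomorphism onto $(a,b)$, the function $\Lambda^*$ is smooth with positive second derivative on $(a,b)$, and its level sets are compact. So a minimizer $\hat z$ exists. The point $z^\circ$ allows the use of the sum and chain rules for subdifferentials (Rockafellar, 1970, Section~23). They give $\hat v$ with $\langle\hat v,\Phi_m(X_i)\rangle\in\partial\Lambda^*(\hat z_i)$, that is, $\hat z_i=\Lambda'(\langle\hat v,\Phi_m(X_i)\rangle)$. Every minimizer therefore lies in $(a,b)^n$, and strict convexity gives uniqueness.

We turn to the rates. By \eqref{eq:res1} if $b<\infty$, and by \eqref{eq:res2} otherwise, we have $\|A\hat z-y\|=O_P(\eta)$. Let $s=(\Lambda^*)'(g)$ and $\omega=\omega_g(1/L)$. By Lemma~\ref{lem:smooth} there is a $v$ with $\|v\|\le C$ and $\|s-\langle v,\Phi\rangle\|_\infty\le C\omega$. With $T=P_n|\hat z-g|$, this gives
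\[
P_n\big(s(z^\circ-\hat z)\big)\le C\omega\,(T+\sqrt W)+O_P(\eta).
\]
Let $H(t)=t^2/(1+t)$, a convex function on $\R_+$. The quantity $\Lambda^*(z)-\Lambda^*(g)-s(z-g)$ is at least $cH(|z-g|)$ for all $z$, and at most $C(z-g)^2$ for $z\in[a',b']$. Since $P_n\Lambda^*(\hat z)\le P_n\Lambda^*(z^\circ)$, Jensen's inequality yields
\[
cH(T)\le CW+C\omega\,(T+\sqrt W)+O_P(\eta).
\]
Here $W=O_P(k/n)$, $\omega$ and $\eta$ all tend to zero. Hence $T\le1$ with high probability, and \eqref{eq:strong} follows. In particular $\hat\mu_{m,n}(\X)=O_P(1)$. Finally, by Lemma~\ref{lem:smooth}, each $f$ in \eqref{eq:weak} is uniformly within $C/L$ of some $\langle v,\Phi\rangle$ with $\|v\|\le C$. This proves \eqref{eq:weak}.
\end{proof}

\subsection{Application to deconvolution and remote sensing}

A diffraction-limited microscope multiplies the Fourier coefficient of index $\xi$ by $T(\xi/L)$, where the transfer function $T$ vanishes outside $B$. If $T$ is continuous and has no zero in the interior of $B$, then Assumption~\ref{as:2} holds in case (T). The threshold then depends on $T$ only through its support.

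Theorem~\ref{th:rate} also gives the exact rate for a fixed, severely ill-posed operator with infinitely many moments. In case (M), let $(Y_l)$ be an orthonormal eigenbasis with $-\Delta Y_l=(2\pi\nu_l)^2Y_l$, $\nu_l\ge0$. For $\tau,q>0$ consider the $\ell^2$-valued operator
\[
\Phi(x)=\big(e^{-\tau\nu_l^q}\,Y_l(x)\big)_{l\ge1}.
\]
The value $q=2$ corresponds to Gaussian blur, and $q=1$ to a harmonic field measured at a distance from its sources.

\begin{corollary}
For this operator and under Assumption~\ref{as:1}, as $n\to\infty$,
\[
\log D_n=-(\tau+o_P(1))\Big(\frac{J_*\,n}{\log n}\Big)^{q/d}.
\]
\end{corollary}

\begin{proof}
Let $L_\pm=(1\pm\varepsilon)(J_*n/\log n)^{1/d}$. For $L=L_\pm$ we have $J_*\lambda/\log k\to(1\pm\varepsilon)^{-d}$. By Lemma~\ref{lem:weights}, with high probability some bounded weights match all the moments in $V_{L_-}$. The norms $\|Y_l\|_\infty$ and the eigenvalue counting function grow polynomially, so $\log D_n\le-(\tau+o(1))L_-^q$. By Theorem~\ref{th:rate}, with high probability all weights in $[a,b]^n$ leave an error of at least $k^{-1/2}$ on the orthonormal moments in $V_{L_+}$. Hence $D_n\ge k^{-1/2}e^{-\tau L_+^q}$. Let $\varepsilon\to0$.
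\end{proof}

\subsection{Application to the trigonometric moment problem}

On the circle we can describe the critical window. Let $\X=\R/\Z$, $B=[-1,1]$, $p=1$ and $[a,b]=\R_+$. Let $L$ be an integer, and let the components of $\Phi$ span $V_L$. Denote by $N_L$ the first $n$ for which $D_n=0$, and by $M_L$ the first $n$ for which all gaps between consecutive nodes have length at most $1/L$.

\begin{theorem}[Hitting time]\label{th:hit}
In this setting, if $g$ is positive and H\"older continuous, then $\PP(N_L=M_L)\to1$. Consequently, for every $t\in\R$,
\[
\PP\big(N_L\le L(\log L+\log\log L+t)\big)\to\exp(-e^{-t}).
\]
\end{theorem}

\begin{proof}
The limit law is classical for $M_L$, which is the number of random arcs of length $1/L$ needed to cover the circle (Flatto, 1973). Dilate the circle to length $L$ and set
\[
\ell=\log L,\qquad \delta=\ell^{-3/2},\qquad \varepsilon=\ell^{-4/5},\qquad n_\pm=\lfloor L(\ell+\log\ell\pm t)\rfloor.
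\]
For large fixed $t$, the event $n_-<M_L\le n_+$ has limiting probability close to one.

With high probability, no gap has length in $[1-\delta,1+\delta]$ at any time $n\in[n_-,n_+]$. Indeed, consider the arcs of such length that join two of the first $n_+$ nodes and have none of the first $n_-$ nodes in their interior. Their expected number is at most
\[
n_+^2\,\frac{2\delta}L\Big(1-\frac{1-\delta}L\Big)^{n_--2}=O(\ell\delta)\to0.
\]

Next we claim that, with high probability, at time $n_-$ every arc $I$ of length $2\ell^4$ satisfies
\begin{equation}\label{eq:gaps}
\sum_{\text{gaps }G\text{ meeting }I}(|G|-\varepsilon)_+\le1.
\end{equation}
We may assume that all gaps are shorter than $2$. Use a grid of mesh $1/\lceil\ell\rceil$. Suppose that \eqref{eq:gaps} fails, with $r$ nonzero terms. Then one of $L$ fixed arcs of length $3\ell^4$ contains $r$ disjoint empty intervals with endpoints on the grid and total length at least $1+r\varepsilon/2$. As $n_-\ge L\ell$, the probability of failure is at most
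\[
\sum_{r\ge1}L\,(C\ell^{10})^re^{-\ell(1+r\varepsilon/2)}\to0.
\]
Adding nodes preserves \eqref{eq:gaps}.

On these events, some gap exceeds $1+\delta$ at time $M_L-1$, and all gaps are shorter than $1-\delta$ at time $M_L$. Lemma~\ref{lem:gaps} gives $D_{M_L-1}>0$ and $D_{M_L}=0$. Since the weights range over $\R_+$, $D_n$ is nonincreasing in $n$, and so $N_L=M_L$.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

Assumptions~\ref{as:1} and~\ref{as:2} are in force, $L$ is large and $\lambda\ge1$. Constants never depend on $L$ or $n$. We work at the scale of one wavelength, with
\[
\sigma=L^d\,dx,\qquad r(x,x')=1+L\dist(x,x'),\qquad \pi_n=\frac1\lambda\sum_{i=1}^n\delta_{X_i}.
\]
Thus $\E\pi_n=p\sigma$. We write $|f|_1$ and $|f|_2$ for the norms of $L^1(\sigma)$ and $L^2(\sigma)$. We have $r(x,x'')\le r(x,x')r(x',x'')$ and $\int r(x,\cdot)^{-d-1}d\sigma\le C$. For bounded $f$, independence gives
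\begin{equation}\label{eq:laplace}
\E\exp\Big(\lambda\int f\,d\pi_n\Big)\le\exp\Big(\lambda\int(e^f-1)\,p\,d\sigma\Big).
\end{equation}

Let $e_x(u)=\exp_x(u/L)$ in an orthonormal frame, which is the standard one in case (T). For a function $F$ on $\R^d$, let $F^x$ equal $F\circ e_x^{-1}$ on $e_x(\{|u|\le\sqrt L\})$ and $0$ elsewhere. In this chart $r(x,e_x(u))=1+|u|$, and the density of $\sigma$ tends uniformly to $1$.

Let $(x_j)$ be a maximal $1/L$-separated subset of $\X$. It has $O(L^d)$ points. Let $Q_j$ be its Voronoi cells and $r_j=r(x_j,\cdot)$, so that $\sum_jr_j^{-d-1}\le C$.

A \emph{cutoff} is a real even function $\chi\in C_c^\infty(\R^d)$, equal to $1$ near $0$, and radial in case (M). Let $K$ be the operator $\chi(\sqrt{-\Delta}/2\pi L)$ in case (M), and the Fourier multiplier $\chi(\xi/L)$ in case (T). Then $K1=1$. The kernel of $K$ with respect to $\sigma$ satisfies, for every $N$,
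\begin{equation}\label{eq:kernel}
|K(x,x')|+L^{-1}|\nabla_xK(x,x')|\le C_N\,r(x,x')^{-N},\qquad K(e_x(u),e_x(u'))\to\check\chi(u-u'),
\end{equation}
where the convergence is uniform in $x$ and locally uniform in $u,u'$. In case (T) this follows from Poisson summation. In case (M) it holds because, for $\chi_0\in C_c^\infty(\R)$, $\chi_0(-h^2\Delta)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $\chi_0(|\xi|^2)$ (Zworski, 2012, Section~14.3); take $h=1/2\pi L$.

Put $q_x=(R_0+L\dist(x,\cdot))^{-d-1}$ with $R_0\ge1$. Since $|q_x(x'')/q_x(x')-1|\le Cr(x',x'')^{d+1}/R_0$, we can fix $R_0$, depending on the cutoff, so that
\begin{equation}\label{eq:bump}
\tfrac12q_x\le Kq_x\le2q_x.
\end{equation}

\begin{lemma}[Size of the exponent]\label{lem:J}
We have $0<J_*<\infty$ and $J(c)\le J_+$. For $B=[-1,1]$, $J_+=1$. For the unit disc, $2/\sqrt3\le J_+\le j_0^2/\pi$, where $j_0$ is the first zero of the Bessel function of order $0$.
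\end{lemma}

\begin{proof}
There is a $\kappa>0$ with $\psi(s)\ge cs+\kappa|s|$ for all $c\in g(\X)$. If $\|F\|_1=1$, the integral in \eqref{eq:J} is therefore at least $\kappa t-Ct^2$ for small $t$, uniformly in $F$. So $J_*>0$. The bound $J(c)\le J_+$ follows from $1-e^{-t\psi(F)}\le\one_{\{F>0\}}$. Let $\varphi\in\mathcal B$ be a nonzero, nonnegative Schwartz function. For small $\beta>0$, the function $\varphi-\beta\,\varphi*(1+|\cdot|)^{-d-1}$ has positive integral and is negative outside a ball. So $J_+<\infty$.

For the lower bounds we use Babenko's argument. If the dual of a lattice has no nonzero point in the interior of $B$, then Poisson summation shows that the sum of $F\in\mathcal B$ over any translate of the lattice has the sign of $\int F$. If $F\ne0$ and $\int F\ge0$, almost every translate thus meets $\{F>0\}$, and $J_+$ is at least the covolume. The integer and hexagonal lattices give $1$ and $2/\sqrt3$.

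For the upper bounds we use the functions of Yudin (1995). In dimension one take $\cos^2(\pi u)/(1-4u^2)$. In dimension two take $(j_0^2/\pi^2-|u|^2)\hat w(u)^2$, where $w$ is the first Dirichlet eigenfunction of the disc of radius $1/2$. Both belong to $\mathcal B$ and have integral zero.
\end{proof}

\begin{lemma}[Smoothing and size of the weights]\label{lem:smooth}
For every continuous $s$ there is a $v$ with $\|v\|\le C\|s\|_\infty$ and $\|s-\langle v,\Phi\rangle\|_\infty\le C\omega_s(1/L)$. For every $z\in\R_+^n$ we have $P_nz^2\le C\lambda\|Az\|^2$.
\end{lemma}

\begin{proof}
Take a cutoff supported in $B/2$. For the first claim, apply Assumption~\ref{as:2} to $Ks\in V_{L/2}$, and use \eqref{eq:kernel} together with $|s(x)-s(x')|\le r(x,x')\,\omega_s(1/L)$.

For the second, let $t_j=\lambda^{-1}\sum_{X_i\in Q_j}z_i$ and $S^2=L^{-d}\sum_jt_j^2$. The function $f=\sum_jt_jKq_{x_j}$ belongs to $V_{L/2}$. By \eqref{eq:bump}, $f\ge ct_j$ on $Q_j$, and the Cauchy--Schwarz inequality gives $|f|_2^2\le C\sum_jt_j^2$. Hence $f=\langle v,\Phi\rangle$ with $\|v\|\le CS$, and
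\[
cS^2\le P_n(zf)=\langle v,Az\rangle\le CS\,\|Az\|.
\]
It remains to note that $P_nz^2\le\lambda S^2$.
\end{proof}

We now cut the functions of $V_L$ into local pieces. Fix $\varepsilon>0$. Let $\varphi\ge0$ be a radial Schwartz function of integral $1$, with spectrum in $\varepsilon B$, and positive on $\{|u|\le2\}$. Viewing it as a function of the radius, put
\[
\tilde\varphi_j(x)=\int_{Q_j}\varphi(L\dist(x,x'))\,d\sigma(x'),\qquad \varphi_j=\tilde\varphi_j\Big/\sum_i\tilde\varphi_i.
\]
The denominator tends uniformly to $1$. So $\sum_j\varphi_j=1$, $0\le\varphi_j\le C_Nr_j^{-N}$, and $\varphi_j\ge c$ on $Q_j$. For $f\in V_L\setminus\{0\}$ let
\[
f_j=f\varphi_j,\qquad w_j=\int|f|\,r_j^{-d-1}d\sigma.
\]
We use the norms $\|F\|_*=\sup(1+|u|)^{d+1}|F(u)|$ on $\R^d$ and $\|f\|_{(j)}=\sup r_j^{d+1}|f|$ on $\X$. Recall that $H(t)=t^2/(1+t)$.

\begin{lemma}[Localization]\label{lem:loc}
The following hold uniformly in $f\in V_L\setminus\{0\}$ and $j$.
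\begin{enumerate}
\item We have $|f|\le Cw_jr_j^{d+1}$, $|f_j|\le C_Nw_jr_j^{-N}$ and $\sum_jw_j^2\le C|f|_2^2$.
\item There are $c_0,C_1>0$ such that, with $\iota_j=\one_{\{|f_j|_1\ge c_0w_j\}}$, we have $\sum_jH(w_j)\le C_1\sum_j\iota_jH(w_j)$.
\item There is a $\|\cdot\|_*$-compact set $\mathcal C$ of functions with spectrum in $(1+2\varepsilon)B$ such that
\[
\inf_{F\in\mathcal C}\|f_j/w_j-F^{x_j}\|_{(j)}\to0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take a cutoff equal to $1$ on $B$ and supported in $(1+\varepsilon)B$, so that $f=Kf$. By \eqref{eq:kernel},
\begin{equation}\label{eq:grad}
|f|+L^{-1}|\nabla f|\le Cw_jr_j^{d+1}.
\end{equation}
This gives the first two bounds. The third follows from the Cauchy--Schwarz inequality.

2. Since $\varphi_i\ge c$ on $Q_i$, we have $w_j\le C\sum_ir(x_i,x_j)^{-d-1}|f_i|_1$. This matrix has bounded row and column sums. The function $H$ is convex and increasing, and $H(Ct)\le C^2H(t)$ for $C\ge1$. Jensen's inequality therefore gives $\sum_jH(w_j)\le C_0\sum_jH(|f_j|_1)$ for some $C_0\ge1$. Take $c_0=1/(2C_0)$. The indices with $\iota_j=0$ contribute at most $\frac12\sum_jH(w_j)$ to the right-hand side. For the others, use $|f_j|_1\le Cw_j$.

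3. Let $\mathcal C$ consist of the real $F$ with spectrum in $(1+2\varepsilon)B$ and $|F(u)|\le C_{d+2}(1+|u|)^{-d-2}$, with the constant of part~1. It is compact by Bernstein's inequality and Ascoli's theorem. Consider any sequence of triples $(L,j,f)$ with $L\to\infty$. By \eqref{eq:grad}, a subsequence of $f\circ e_{x_j}/w_j$ converges locally uniformly to a function $f_\infty$ of polynomial growth. By \eqref{eq:kernel}, $f_\infty=\check\chi*f_\infty$, so its spectrum lies in $(1+\varepsilon)B$. Along a further subsequence, the indicators of $e_{x_j}^{-1}(Q_j)$ converge weakly, and $\varphi_j\circ e_{x_j}$ converges locally uniformly to the convolution of their limit with $\varphi$. This is a Schwartz function with spectrum in $\varepsilon B$. Its product $F$ with $f_\infty$ belongs to $\mathcal C$. The common bound $Cr_j^{-d-2}$ turns local uniform convergence into $\|f_j/w_j-F^{x_j}\|_{(j)}\to0$.
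\end{proof}

Fix $\kappa>0$ with $a<\min g-\kappa$ and $\max g+\kappa<b$. Below, $[a',b']$ is always a compact subinterval of $(a,b)$ containing $[\min g-\kappa,\max g+\kappa]$, and $\tilde\psi(s)=\max_{z\in[a',b']}zs$. Put
\[
\mathcal G(f)=\int\tilde\psi(f)\,d\pi_n-\int fgp\,d\sigma,\qquad
\mathcal N(f)=\int fg\,d(\pi_n-p\sigma),\qquad
\xi_j=\int r_j^{-d-1}d\pi_n.
\]
The functional $\mathcal G$ is positively homogeneous and increases with the interval $[a',b']$. Moreover, with a constant independent of this interval,
\begin{equation}\label{eq:crude}
\mathcal G(f)\ge\mathcal N(f)\ge-C(1+\xi_j)\|f\|_{(j)}.
\end{equation}

\begin{lemma}[Local large deviations]\label{lem:ld}
Let $0<J'<(1+2\varepsilon)^{-d}J_*$. There are $\gamma,M>0$ with the following property. For every $\beta>0$ there are an interval $[a',b']$ and events $E_j$ such that
\[
\E\big[(1+\xi_j)^2\one_{E_j^c}\big]\le C_\beta\,e^{-\lambda J'},
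\]
and such that on $E_j$ we have $\xi_j\le M$ and $\mathcal G(f_j)\ge(\gamma\iota_j-\beta)w_j$ for all $f\in V_L\setminus\{0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:laplace}, $\PP(\xi_j>s)\le e^{-\lambda(s-C)}$. Take $M=J'+C$.

Fix $x\in\X$ and $F\in\mathcal C\setminus\{0\}$. The function $F(\cdot/(1+2\varepsilon))$ belongs to $\mathcal B$, so by \eqref{eq:J} there is a $t>0$ with
\[
p(x)\int\big(1-e^{-t\psi(F)}-tg(x)F\big)\,du>J'.
\]
By monotone convergence, the left-hand side with $\tilde\psi$ in place of $\psi$ exceeds $J'+3t\gamma'$, for some interval $[a',b']$ and some $\gamma'>0$. If $x_j$ lies in a small neighborhood $U$ of $x$ and $L$ is large, then Markov's inequality and \eqref{eq:laplace} give
\[
\PP\big(\mathcal G(F^{x_j})\le2\gamma'\big)\le\exp\Big(2\lambda t\gamma'-\lambda\int\big(1-e^{-t\tilde\psi(F^{x_j})}-tgF^{x_j}\big)p\,d\sigma\Big)\le e^{-\lambda J'}.
\]
On $\{\xi_j\le M\}$ the functional $\mathcal G$ is Lipschitz for $\|\cdot\|_{(j)}$. So there is a $\tau>0$ such that, on the event $\{\xi_j\le M,\ \mathcal G(F^{x_j})>2\gamma'\}$, we have $\mathcal G\ge\gamma'$ on the whole ball of radius $2\tau$ around $F^{x_j}$. This conclusion persists if $[a',b']$ is enlarged.

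Cover the compact set $\X\times\{F\in\mathcal C:\|F\|_1\ge c_0/2\}$ by finitely many of the sets $U\times\{\|\cdot-F\|_*<\tau\}$. Let $\gamma$ be the least of the corresponding numbers $\gamma'$. It does not depend on $\beta$. Given $\beta'>0$, cover $\X\times\{F\in\mathcal C:\|F\|_*\ge\beta'\}$ in the same way. Let $[a',b']$ contain all the intervals used. Let $E_j$ be the intersection of $\{\xi_j\le M\}$ with the above events, over the members of the two covers for which $x_j\in U$. Then $\PP(E_j^c)\le Ce^{-\lambda J'}$, and the tail bound on $\xi_j$ gives the moment estimate.

By Lemma~\ref{lem:loc}, $f_j/w_j$ is within $o(1)$ of $F^{x_j}$ for some $F\in\mathcal C$. Work on $E_j$. If $\iota_j=1$, then $\|F\|_1\ge c_0/2$ and so $\mathcal G(f_j)\ge\gamma w_j$. If $\|F\|_*\ge\beta'$, then $\mathcal G(f_j)\ge0$. In the remaining case \eqref{eq:crude} gives $\mathcal G(f_j)\ge-2C(1+M)\beta'w_j$, and we choose $\beta'$ accordingly.
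\end{proof}

\begin{lemma}[Construction of weights]\label{lem:weights}
Let $0<J'<J_*$. There are a fixed interval $[a',b']$ and random variables $\widetilde D,W\ge0$ with
\[
\E\widetilde D^2\le Ce^{-\lambda J'},\qquad \PP(\widetilde D>0)\le Cke^{-\lambda J'},\qquad \E W\le C/\lambda,
\]
such that some $z^\circ\in[a',b']^n$ satisfies $\|Az^\circ-y\|\le\widetilde D$ and $P_n(z^\circ-g)^2\le W$.
\end{lemma}

\begin{proof}
Choose $\varepsilon$ so that Lemma~\ref{lem:ld} applies. The number $\beta$ will be fixed at the end. Define
\[
h(x,s)=\max_{z\in[a',b']}\big\{(z-g(x))s-(z-g(x))^2\big\},\qquad
\mathcal T(f)=\mathcal N(f)+\int h(x,f(x))\,d\pi_n(x).
\]
The function $h$ is nonnegative, convex in $s$, and vanishes at $s=0$. So $h(x,\varphi_js)\le\varphi_jh(x,s)$, and therefore $\mathcal T(f)\ge\sum_j\mathcal T(f_j)$. We also have
\begin{equation}\label{eq:h}
h(x,s)\ge cH(|s|),\qquad h(x,s)\ge\tilde\psi(s)-g(x)s-b'^{3/2}\sqrt{|s|}.
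\end{equation}
The first bound comes from taking $|z-g(x)|=\min(\kappa,|s|/2)$, so $c$ depends only on $\kappa$. The second holds because $\tilde\psi(s)-g(x)s-h(x,s)\le\min(b'^2,b'|s|)$.

We first describe the typical behavior near $x_j$. Writing $f=Kf$ as in Lemma~\ref{lem:loc}, we get
\[
\mathcal N(f_j)=\int fZ_j\,d\sigma,\qquad Z_j(x')=\mathcal N\big(\varphi_jK(\cdot,x')\big).
\]
By \eqref{eq:kernel}, $\E Z_j(x')^2\le C_N\lambda^{-1}r_j(x')^{-N}$. Hence $|\mathcal N(f_j)|\le\zeta_jw_j$, where $\zeta_j=C\int r_j^{d+1}|Z_j|\,d\sigma$ does not depend on $f$. Minkowski's inequality gives $\E\zeta_j^2\le C/\lambda$.

By compactness, there are $c'>0$ and finitely many balls $O\subset\R^d$ such that each $F\in\mathcal C$ with $\|F\|_1\ge c_0/2$ satisfies $|F|\ge2c'$ on one of them. Call $j$ \emph{typical} if $\zeta_j\le\beta$ and each $\pi_n(e_{x_j}(O))$ is at least half its mean. By Chebyshev's inequality, $j$ is atypical with probability at most $C_\beta/\lambda$. We distinguish three cases.

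Suppose that $j$ is typical. If $\iota_j=1$, then $|f_j|\ge c'w_j$ on one of the sets $e_{x_j}(O)$. So the first bound of \eqref{eq:h} gives $\int h(x,f_j)\,d\pi_n\ge\gamma_1\iota_jH(w_j)$, with $\gamma_1\in(0,\gamma]$ independent of $\beta$. Separating the cases $w_j\ge1$ and $w_j<1$ shows that $\zeta_jw_j\le2\beta H(w_j)+\zeta_j^2/\beta$. Thus
\[
\mathcal T(f_j)\ge(\gamma_1\iota_j-2\beta)H(w_j)-\zeta_j^2/\beta.
\]

Suppose that $j$ is atypical and $E_j$ holds. Then $\int|f_j|^{1/2}d\pi_n\le CM\sqrt{w_j}$. The second bound of \eqref{eq:h}, Lemma~\ref{lem:ld} and the inequality $0\le w_j-H(w_j)\le1$ give
\[
\mathcal T(f_j)\ge(\gamma\iota_j-\beta)w_j-C_\beta\sqrt{w_j}\ge(\gamma_1\iota_j-2\beta)H(w_j)-C'_\beta.
\]

Suppose finally that $E_j$ fails. Then $h\ge0$, \eqref{eq:crude} and $H(w_j)\le w_j$ give
\[
\mathcal T(f_j)\ge(\gamma_1\iota_j-2\beta)H(w_j)-C(1+\xi_j)w_j.
\]

Take $\beta=\gamma_1/(2C_1)$. By Lemma~\ref{lem:loc}, the terms $(\gamma_1\iota_j-2\beta)H(w_j)$ have a nonnegative sum. Put
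\[
W=L^{-d}\sum_j\big(\zeta_j^2/\beta+C'_\beta\one_{\{j\text{ atypical}\}}\big),\qquad
\widetilde D^2=CL^{-d}\sum_j(1+\xi_j)^2\one_{E_j^c}.
\]
These variables satisfy the stated bounds. For $f=\langle v,\Phi\rangle$ we have $\sum_jw_j^2\le CL^d\|v\|^2$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain $L^{-d}\mathcal T(f)\ge-W-\widetilde D\|v\|$. By the definition of $h$, this means that for every $v\in\R^k$,
\[
\max_{z\in[a',b']^n,\ \|e\|\le\widetilde D}\big\{\langle v,Az-y+e\rangle-P_n(z-g)^2\big\}\ge-W.
\]
The expression is affine in $v$, and concave in $(z,e)$ on a compact convex set. By the minimax theorem, a single pair $(z^\circ,e)$ works for all $v$. This forces $Az^\circ-y+e=0$ and $P_n(z^\circ-g)^2\le W$.
\end{proof}

For the lower bound, let $\psi_0$ equal $\psi$ where $\psi$ is finite, and $0$ elsewhere. It is Lipschitz and positively homogeneous. For a function $\rho\ge0$ on $\R^d$, let $\Ent(\rho)=\int(\rho\log\rho-\rho+1)\,du$.

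\begin{lemma}[A model defect]\label{lem:defect}
Let $a<c<b$ and $J_0>J(c)$. There are a Schwartz function $F$ with spectrum in the interior of $B$ and a bounded function $\rho\ge0$ such that
\[
\Ent(\rho)<J_0,\qquad \int\psi_0(F)\rho<c\int F,
\]
and such that $\rho=0$ on $\{F>0\}$ if $b=\infty$.
\end{lemma}

\begin{proof}
Choose $F\in\mathcal B\setminus\{0\}$ for which the integral $I(t)$ in \eqref{eq:J} satisfies $\sup_tI(t)<J_0$. The function $I$ is concave. With $\rho_t=e^{-t\psi(F)}$,
\[
I'(t)=\int\psi_0(F)\rho_t-c\int F,\qquad \Ent(\rho_t)=I(t)-tI'(t).
\]
If $I'(t)=0$ for some $t$, take $\rho=\rho_t$. If $I'<0$ throughout, take $\rho=\one_{\{\psi(F)<\infty\}}$, the limit of $\rho_t$ at $t=0$. If $I'>0$ throughout, then $\psi(F)\ge0$, since otherwise $I(t)\to-\infty$. In that case $-c\int F=\lim_{t\to\infty}I'(t)=0$, and we take $\rho=\one_{\{\psi(F)=0\}}$. In all cases $\rho$ is bounded, vanishes where $\psi(F)=\infty$, and satisfies $\Ent(\rho)\le\sup I$. Moreover the integrable function $\Gamma=\psi_0(F)\rho-cF$ satisfies $\int\Gamma\le0$.

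We now make this inequality strict. Fix $\varepsilon>0$, and let $\mathcal S$ be the set of nonzero, nonnegative Schwartz functions with spectrum in $\varepsilon B$. Suppose that $\int\Gamma\varphi\ge0$ for all $\varphi\in\mathcal S$. Integrating over the translates of $\varphi$ and using $\int\Gamma\le0$, we get $\int\Gamma\varphi=0$ for all $\varphi\in\mathcal S$.

Now $|\Gamma|\le C|F|$ everywhere. Since $a<c<b$, we have $\Gamma\ge c_1|F|$ with $c_1>0$ wherever $\rho$ is close enough to $1$, and hence outside a set $E$ of finite measure. Fix $\varphi\in\mathcal S$ and let $\varphi_l=|u|^{2l}\varphi\in\mathcal S$. The functions $F_l=F\varphi_l/\|F\varphi_l\|_1$ have spectrum in $(1+\varepsilon)B$, so they are uniformly bounded. Their mass escapes to infinity as $l\to\infty$, because the nonzero analytic function $F\varphi$ does not have compact support. So $\int_E|F_l|\to0$, and $\int\Gamma\varphi_l>0$ for large $l$. This is a contradiction.

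Thus $\int\Gamma\varphi<0$ for some $\varphi\in\mathcal S$. By the homogeneity of $\psi_0$, the Schwartz function $F\varphi$ satisfies the strict inequality. Dilate $F\varphi$ and $\rho$ by the factor $1+2\varepsilon$. This brings the spectrum into the interior of $B$ and multiplies $\Ent(\rho)$ by $(1+2\varepsilon)^d$. Taking $\varepsilon$ small completes the proof.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $J''>J_*$. If $\lambda\to\infty$ and $\limsup J''\lambda/\log k<1$, then $D_n\ge e^{-\lambda J''/2}$ with high probability.
\end{lemma}

\begin{proof}
Fix $J_1\in(J_*,J'')$, and choose $x_0$ so that $p_0J(g_0)<J_1$, where $p_0=p(x_0)$ and $g_0=g(x_0)$. Lemma~\ref{lem:defect} gives $F$ and $\rho$ with $p_0\Ent(\rho)<J_1$ and
\[
6\gamma:=p_0\Big(g_0\int F-\int\psi_0(F)\rho\Big)>0.
\]
Take a cutoff equal to $1$ on the spectrum of $F$ and supported in $\alpha B$, with $\alpha<1$. For $\beta>0$ let
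\[
f^{(x)}=KF^x-\beta Kq_x\in V_{\alpha L}.
\]
By \eqref{eq:kernel}, $KF^x-F^x$ tends to $0$ locally in the chart and is $O(r(x,\cdot)^{-d-2})$. So it is $o(q_x)$ uniformly, and \eqref{eq:bump} gives, for large $L$,
\begin{equation}\label{eq:sandwich}
F^x-3\beta q_x\le f^{(x)}\le F^x-\tfrac14\beta q_x.
\end{equation}
Fix $\beta$ so small that $\int f^{(x)}gp\,d\sigma\ge p_0g_0\int F-2\gamma$ for $x$ near $x_0$ and $L$ large. By \eqref{eq:sandwich}, $\{f^{(x)}>0\}\subset e_x(Y)$ for a fixed compact subset $Y$ of $\{F>0\}$.

Let $R$ be large, and divide $[-R,R]^d\supset Y$ into small cubes $O$. We require that the cubes meeting $Y$ lie in $\{F>0\}$, and that
\[
p_0\sum_O\Big(\sup_O\psi_0(F)\Big)\int_O\rho\le p_0\int\psi_0(F)\rho+\gamma.
\]
Let $C_x$ be the event that each $e_x(O)$ contains exactly $\lfloor\lambda p_0\int_O\rho\rfloor$ nodes. On $C_x$ we have $\psi(f^{(x)})\le\psi_0(F^x)$ at every node. For $b<\infty$ this holds because $\psi$ is nondecreasing. For $b=\infty$ no node lies in $e_x(Y)$, so that $f^{(x)}\le\min(F^x,0)$ at the nodes.

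Let $\tau_x$ be the integral of $|\psi_0(F^x)|$ against $\pi_n$ outside $e_x([-R,R]^d)$. Given $C_x$, the other nodes are i.i.d.\ on the complement of this set. So $\E[\tau_x\mid C_x]\le C/R$, with $C$ independent of $R$. On $C_x\cap\{\tau_x\le\gamma\}$, and for $\lambda$ large, we obtain
\begin{equation}\label{eq:violate}
\int f^{(x)}gp\,d\sigma-\int\psi(f^{(x)})\,d\pi_n\ge\gamma.
\end{equation}

We now count these defects. Consider an event that prescribes the numbers of nodes in disjoint sets, with total count $s=O(\log L)$ and total probability $\varpi=O(L^{-d})$. The ratio of its probability to that obtained with independent Poisson counts of the same means is
\[
\frac{n!}{(n-s)!\,n^s}\,(1-\varpi)^{n-s}e^{n\varpi}=1+o(1).
\]
Stirling's formula and Jensen's inequality on each cube then give $\PP(C_x)\ge e^{-\lambda J_1}$ for all $x$ in a small fixed neighborhood of $x_0$. In this neighborhood choose at least $cL^d$ points $x$ whose sets $e_x([-R,R]^d)$ are disjoint. Let $S$ be the set of those for which $C_x$ occurs. Then $\E\#S\ge cL^de^{-\lambda J_1}\to\infty$. The same ratio shows that $\PP(C_x\cap C_{x'})=(1+o(1))\PP(C_x)\PP(C_{x'})$ uniformly for $x\ne x'$. So $\#S/\E\#S\to1$ in probability.

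Let $S'=\{x\in S:\tau_x\le\gamma\}$. By Markov's inequality, $\#S'\ge\frac12\E\#S$ with probability at least $1-C/R-o(1)$. On this event put $f=\sum_{x\in S'}f^{(x)}$. By \eqref{eq:sandwich}, $|f|\le C$ and $|f|_1\le C\#S'$. So $f=\langle v,\Phi\rangle$ with $\|v\|\le C(L^{-d}\#S')^{1/2}$. Since $\psi$ is subadditive, \eqref{eq:violate} gives, for every $z\in[a,b]^n$,
\[
\langle v,y-Az\rangle\ge L^{-d}\Big(\int fgp\,d\sigma-\int\psi(f)\,d\pi_n\Big)\ge\gamma L^{-d}\#S'.
\]
Hence $D_n\ge c_Re^{-\lambda J_1/2}\ge e^{-\lambda J''/2}$ for large $L$. Finally let $R\to\infty$.
\end{proof}

\begin{lemma}[Gaps on the circle]\label{lem:gaps}
In the setting of Theorem~\ref{th:hit}, and with the notation of its proof, the following hold for large $L$ and any nodes on $\R/L\Z$.
\begin{enumerate}
\item If some gap is longer than $1+\delta$, then $D_n>0$.
\item If all gaps are shorter than $1-\delta$ and \eqref{eq:gaps} holds for every arc $I$ of length $2\ell^4$, then $D_n=0$.
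\end{enumerate}
\end{lemma}

\begin{proof}
Extend the nodes periodically to $\R$. Put $\tilde g(u)=g(u/L)$, and let $\alpha<1$ be a H\"older exponent of $g$. By Farkas' lemma, $D_n>0$ if and only if some $f\in V_L$ is nonpositive at the nodes and has $\int_0^Lf\tilde g>0$.

We use two formulas for $F\in\mathcal B$. The first is Poisson summation, and the second is Hermite interpolation (Vaaler, 1985):
\begin{equation}\label{eq:formulas}
\sum_{j\in\Z}F(t+j)=\int F,\qquad
F(u)=\frac{\sin^2\pi u}{\pi^2}\sum_{j\in\Z}\Big(\frac{F(j)}{(u-j)^2}+\frac{F'(j)}{u-j}\Big).
\end{equation}

1. Center the gap at $0$. The function
\[
F(u)=\big((1+\delta)^2-4u^2\big)\frac{\cos^2\pi u}{(1-4u^2)^2}
\]
belongs to $\mathcal B$, is nonpositive outside the gap, and has $\int F\ge c\delta$. Its periodization $f$ lies in $V_L$, is nonpositive at the nodes, and satisfies $\int_0^Lf\tilde g=\int F\tilde g\ge c\,g(0)\delta-CL^{-\alpha}>0$.

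2. Suppose that the claim fails along a sequence $L\to\infty$, and take $f$ from Farkas' lemma. We localize $f$, identify its limit, and then reach a contradiction.

\emph{Localization.} Let $\varphi\in\mathcal B$ be a nonnegative Schwartz function of integral $1$, and let $F_x(u)=f(x+u)\varphi(u/\ell^2)$. For a small constant $c>0$, Fubini's theorem shows that
\[
\int F_x(u)\tilde g(x+u)\,du+\ell^{-2}\int|F_x|-c\,\ell^{-6}\int u^2|F_x|
\]
has a positive integral over $x\in[0,L]$. Choose $x$ where it is positive, and normalize $F_x$ in $L^1$. Then $\int u^2|F_x|\le C\ell^6$, and the H\"older condition gives $\int F_x\ge-C\ell^{-2}$.

Take $x$ as origin and dilate by $1+\ell^{-2}$. We obtain $F_L\in\mathcal B$, nonpositive at the dilated nodes, with
\begin{equation}\label{eq:FL}
\|F_L\|_1=1,\qquad \int F_L\ge-C\ell^{-2},\qquad \int u^2|F_L|\le C\ell^6.
\end{equation}
The gaps are now shorter than $1-\delta/2$, and \eqref{eq:gaps} holds for $I=[-\ell^4,\ell^4]$ with $2\varepsilon$ in place of $\varepsilon$.

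Since $F_L$ is its own convolution with a fixed Schwartz function,
\[
\sum_j\sup_{[j,j+1]}\big(|F_L|+|F_L'|+|F_L''|\big)\le C,\qquad \sum_jj^2\sup_{[j,j+1]}|F_L|\le C\ell^6.
\]
On a gap $G$ we have $F_L\le|G|^2\sup_G|F_L''|$. Let $U_L(s)$ be the union of the gaps longer than $s$ that meet $I$. It follows that, for all $t$ and $s$,
\begin{equation}\label{eq:small}
\sum_{j:\ t+j\notin U_L(s)}F_L(t+j)_+\le C(s^2+\ell^{-2}).
\end{equation}

\emph{The limit.} Put $U_L=U_L(\sqrt\varepsilon)$. By \eqref{eq:gaps}, $|U_L|\le1+o(1)$. By \eqref{eq:FL} and \eqref{eq:small}, $\int_{U_L}(F_L)_+\ge\frac12-o(1)$. Translating $F_L$, the nodes and $I$ together, we may therefore assume that $F_L(0)\ge1/3$. By \eqref{eq:formulas},
\[
S_L(t):=\sum_jF_L(t+j)_+=\frac12\sum_j|F_L(t+j)|+\frac12\int F_L.
\]
These periodic functions are uniformly bounded and uniformly Lipschitz. Along a subsequence, $S_L\to S$ uniformly and $F_L\to F\in\mathcal B$ locally in $C^1$, with $F(0)>0$. Moreover
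\begin{equation}\label{eq:S}
S(t)\ge\frac12\sum_j|F(t+j)|,\qquad S(t)\ge\sum_jF(t+j)_+.
\end{equation}
In particular $S>0$ almost everywhere.

Let $m_L(t)$ be the number of points of $t+\Z$ in $U_L$. By \eqref{eq:small}, $\liminf m_L(t)\ge1$ wherever $S(t)>0$. Since $\int_0^1m_L\le1+o(1)$, Fatou's lemma gives $\liminf m_L=1$ almost everywhere. If moreover $F(t)>0$, then $t\in U_L$ for large $L$, and \eqref{eq:small} gives $S(t)=F(t)$. By continuity, $S=F$ on the closure of $\{F>0\}$.

The components of $\{F>0\}$ have length at most $1$, since $F_L\le0$ at the nodes. Translate again so that $0$ is the right endpoint of one of them. Then $S(0)=0$, and $F$ vanishes on $\Z$ by \eqref{eq:S}. Also by \eqref{eq:S}, $F\le0$ immediately to the left of each integer $j\ne0$, so $F'(j)\ge0$. Poisson summation for $F'$ gives $\sum_jF'(j)=0$. The interpolation formula thus becomes
\[
F(u)=\frac{\sin^2\pi u}{\pi^2}\sum_{j\ne0}F'(j)\,\frac{j}{u(u-j)}.
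\]
All the fractions in the sum are positive for $-1<u<0$. Since $F\ne0$, we conclude that $F>0$ on $(-1,0)$ and that $F'(0)<0$.

\emph{The contradiction.} There is therefore a gap $(u_L,u_L')\subset U_L$ with $u_L\to-1$ and $u_L'\to0$. Write its length as $1-s_L$, where $\delta/2\le s_L\to0$. By \eqref{eq:gaps}, the other gaps meeting $I$ have length at most $s_L+4\varepsilon$. Let $t=u_L'+s_L/2$. The set $t+\Z$ avoids $(u_L,u_L')$. Since $F_L(u_L')\le0$ and $F'(0)<0$, we have $F_L(t)\le-cs_L$. By \eqref{eq:formulas} and \eqref{eq:small},
\[
-C\ell^{-2}\le\int F_L=\sum_jF_L(t+j)\le-cs_L+C\big((s_L+4\varepsilon)^2+\ell^{-2}\big).
\]
This is impossible for large $L$, because $s_L\to0$, $s_L\ge\delta/2$, and both $\varepsilon^2$ and $\ell^{-2}$ are $o(\delta)$.
\end{proof}

\end{document}
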